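# Greedy Least Squares Is Minimax Optimal for Semi-parametric Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual dynamic pricing when the market value is linear in observed features, the noise distribution is unknown, and only purchase decisions are observed. Existing policies for this model deliberately experiment with prices. We prove that this is unnecessary when the features are continuously distributed. The greedy policy refits the coefficients and the noise distribution by least squares in every round and posts the price that is optimal under the fit. From any initial guess, it has regret $\tilde O(T^{3/5})$ for twice differentiable noise, which is minimax optimal up to logarithms. It uses no randomization, warm start, bandwidth or knowledge of the horizon. By contrast, the same rule can have linear regret when it is restricted to a correctly specified parametric subfamily. The reason is overfitting: the non-parametric fit makes the pricing rule oscillate on the scale $t^{-1/5}$, and this oscillation identifies the coefficients. For noise of smoothness $m>2$, a three-stage greedy policy attains the optimal rate $\tilde O(T^{\max\{1/2,\,3/(2m+1)\}})$.

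## 1 Introduction

The simplest way to price under unknown demand is to fit a model to past sales and act as if it were true. This is the greedy, or certainty-equivalent, policy. The theory of dynamic pricing warns against it. A wrong model can recommend prices whose outcomes agree with its own predictions, and then the seller never discovers the error. The usual remedy is to experiment with prices, which retailers are often unwilling to do.

We revisit this issue in the semi-parametric model of Fan, Guo and Yu (2024). A product with features $x_t\in\mathbb R^d$ has market value
$$v_t=\beta_0^\top x_t+z_t,\qquad z_t\sim F,$$
where $\beta_0$ and $F$ are both unknown. The seller posts $p_t$ and learns only whether $v_t\ge p_t$. Their policy draws uniformly random prices during part of every episode. In their discussion they suggest dropping these rounds and pricing greedily throughout, and they leave the analysis open.

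There is reason to expect failure. A greedy price is a function of the features, so the effect of price is confounded with the effect of the features. Freedom in $F$ appears to make this worse, since it can absorb an error in the scale of $\beta_0$. We show that the same freedom in fact solves the problem. Greedy least squares on the whole history converges from every starting point, at the minimax rate.

### 1.1 Related Literatures

**Semi-parametric dynamic pricing.** When $F$ has $m$ derivatives, Fan, Guo and Yu (2024) obtain regret $\tilde O(T^{(2m+1)/(4m-1)})$. Wang and Chen (2025) establish the optimal rate $T^{3/5}$ for $m=2$. For arbitrary features, Fan, Han, Lv, Xu and Zhou (2026) obtain the optimal rate $T^{(2m-1)/(4m-3)}$ under a unimodal revenue curve. Gong et al. (2026) obtain $T^{(m+1)/(2m+1)}$ without unimodality.

The closest work is Chai, Duan, Fan and Wang (2026), who find the optimal rate $T^{\max\{1/2,3/(2m+1)\}}$ for diverse features. They show that $F$ can be learned from greedy prices once an accurate estimate of $\beta_0$ is available. That estimate comes from an initial phase of uniformly random prices, of length of order $\sqrt T$. Our concern is whether $\beta_0$ can be learned without any such phase.

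**Greedy policies and incomplete learning.** Failures of certainty equivalence were established by Lai and Robbins (1982), Harrison, Keskin and Zeevi (2012), den Boer and Zwart (2014), and Keskin and Zeevi (2018). Greedy policies do succeed in parametric problems where the covariates identify the parameter (Qiang and Bayati, 2016; Javanmard and Nazerzadeh, 2019; Bastani, Bayati and Khosravi, 2021).

For finite model classes, Slivkins, Xu and Zuo (2025) prove that the greedy policy fails exactly when there is a *decoy*. This is a model whose preferred policy is suboptimal but whose predictions under that policy are correct. Our class contains decoys (§5), and the greedy policy escapes them. The general idea that model fitting can itself be a source of exploration appears in Li et al. (2026), who study regularization in contextual bandits.

**Semi-parametric and non-parametric estimation.** Least squares for single index models is studied by Ichimura (1993) and, under shape constraints, by Kuchibhotla, Patra and Sen (2023). In those works the design identifies the index. Here the estimator must create an identifying design. Our approach is motivated by the bang-bang principle of optimal control, and by the fact that a convex least squares fit has kinks at spacing of order $n^{-1/5}$ (Groeneboom, Jongbloed and Wellner, 2001).

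### 1.2 Our Contributions

First, we prove that unmodified greedy least squares has regret $O(T^{3/5}\log^9T)$ for $m=2$ (Theorem 4.1). The bound holds for every initial model and every tie-breaking rule, and the pricing rule converges almost surely. To our knowledge this is the first guarantee without deliberate exploration when both $\beta_0$ and $F$ are unknown.

Second, we identify the mechanism. We prove that the fit is rough, even though its design is generated by its own past values. We then show that a rough pricing rule rules out wrong coefficients. The size of the class matters: in a parametric subfamily containing the truth, the same rule can have linear regret (Proposition 5.1).

Third, we show that the same roughness carries enough information for every smoothness level. A three-stage greedy policy attains the rate of Chai et al. (2026) without random prices (Theorem 4.2). Table 1 summarizes the comparison.

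| | Deliberate exploration | Regret, up to logarithms |
|---|---|---|
| Fan, Guo and Yu (2024) | random prices in each episode | $T^{(2m+1)/(4m-1)}$ |
| Wang and Chen (2025), $m=2$ | active learning | $T^{3/5}$ |
| Fan, Han et al. (2026), arbitrary features | pilot exploration, bandit optimization | $T^{(2m-1)/(4m-3)}$ |
| Chai et al. (2026), diverse features | initial random prices | $T^{\max\{1/2,3/(2m+1)\}}$ |
| Algorithm 1, diverse features, $m=2$ | none | $T^{3/5}$ |
| Algorithm 2, diverse features, $m>2$ | none | $T^{\max\{1/2,3/(2m+1)\}}$ |

*Table 1: Exploration and regret in related work.*

### 1.3 Notation

The dimension $d$ is fixed and $\|\cdot\|$ is the Euclidean norm. Constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$, $m$ and the sets and constants of §2. The notation $\tilde O$ also hides logarithms. A function *has slopes in* an interval if all its difference quotients lie there. We write $\|f\|_\mu^2=\mathbb E f(x)^2$ for a fresh feature vector $x$. Inside this norm, a function of a scalar $u$ is evaluated at $u=\beta_0^\top x$.

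### 1.4 Roadmap

We state the model in §2, and the policy and main idea in §3. The regret bounds are in §4. In §5 we give the parametric counterexample and matching lower bounds. All proofs are in the appendices.

## 2 Problem Setting

In round $t$ the seller observes $x_t$, posts $p_t$, and observes $y_t=\mathbb 1\{v_t\ge p_t\}$. The noises $z_t$ are i.i.d. and independent of the features. We do not center them, so they include the intercept. With $S=1-F$, the purchase probability is $S(p_t-\beta_0^\top x_t)$, and
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big[\max_p\,pS(p-\beta_0^\top x_t)-p_tS(p_t-\beta_0^\top x_t)\Big].$$

**Assumption 2.1.** The features are i.i.d. with a density $\mu$ that vanishes outside a compact convex set $\mathcal X$. There are $c_\mu>0$ and a closed ball $\mathbb B$, with center $x_0$ and radius $3R$, such that
$$\mu\big((1-\tau)x+\tau y\big)\ge c_\mu\,\mu(x)\qquad\text{for all }x\in\mathcal X,\ y\in\mathbb B,\ \tau\in[0,1].$$

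This holds for every compactly supported log-concave density, and for every density within constant factors of one. The seller need not know $\mu$ or $\mathbb B$.

The seller knows a compact set $\Theta\ni\beta_0$ with $0\notin\Theta$, and a compact interval $U$ containing $\beta^\top x$ for all $\beta\in\Theta$ and $x\in\mathcal X$. We call $w=p-\beta^\top x$ the *offset* of a price. The virtual value of a survival function $G$ is $\phi_G(w)=w+G(w)/G'(w)$.

Fix an interval $I=[w_-,w_+]$ and positive constants $\kappa$, $L$ and $\underline c<\bar c$. Let $\mathcal G$ be the set of nonincreasing $C^1$ functions $G:\mathbb R\to[0,1]$ with the following properties.

- **(G1)** On $I$ we have $\kappa\le G\le1-\kappa$ and $G'<0$, and $\phi_G$ has slopes in $[\underline c,\bar c]$. Also $\kappa\le-G'(w_-)\le1/\kappa$.
- **(G2)** $G'$ is $L$-Lipschitz on $(-\infty,w_-]$ and on $[w_+,\infty)$. For each $u\in U$, the revenue $(u+w)G(w)$ is nondecreasing on the first half-line and nonincreasing on the second.

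**Assumption 2.2.** We have $S\in\mathcal G$. For some $a_0>0$, on the interval $I_0=\{w:\kappa/2\le S(w)\le1-\kappa/2\}$ we have $S'<0$, and $\phi_S$ has slopes in $[\underline c+a_0,\bar c-a_0]$.

**Remark 2.1.** Suppose that $F'$ is Lipschitz and that $\phi_S'\ge c_\phi>0$ on the support, as in Fan, Guo and Yu (2024) with $m=2$. Suppose also that the optimal offsets for $u\in U$ are interior to the support. Then Assumption 2.2 holds once the bounds defining $\mathcal G$ are loose enough. Gaussian and logistic noise are covered, and the support may be bounded.

A *model* is a pair $M=(\beta,G)\in\Theta\times\mathcal G$. On $I$, the revenue $(u+w)G(w)$ has derivative $G'(w)(u+\phi_G(w))$. So the globally optimal offset and price under $M$ are
$$\omega_G(u)=\phi_G^{-1}(-u)\in I,\qquad \pi_M(x)=\beta^\top x+\omega_G(\beta^\top x).$$
For a model $M_t=(\beta_t,G_t)$ we write $\phi_t,\omega_t,\pi_t$, and $\delta_t=\beta_t-\beta_0$. The true model is $M_0=(\beta_0,S)$.

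## 3 Algorithm and Basic Regret Analysis

### 3.1 A Proposed Algorithm

**Algorithm 1 (Greedy least squares).** For $t=1,2,\dots$:

1. Choose a minimizer $M_t$, over $\Theta\times\mathcal G$, of
$$\mathrm{RSS}_t(\beta,G)=\sum_{s<t}\big(y_s-G(p_s-\beta^\top x_s)\big)^2 .$$
2. Observe $x_t$ and post $p_t=\pi_t(x_t)$.

Minimizers exist by compactness. Ties may be broken by any measurable rule based on the past. In particular, $M_1$ is arbitrary.

### 3.2 Main Idea for Regret Analysis

The argument in this subsection is heuristic. Let $d=1$, and suppose that a single rule $\pi$ generated $n$ observations. A wrong coefficient $\beta$ fits them perfectly if
$$G(\pi(x)-\beta x)=S(\pi(x)-\beta_0x).$$
Differentiating twice shows that $G''$ contains a term of order $(\beta-\beta_0)\pi''$. If $\pi$ is smooth, such a $G$ can belong to $\mathcal G$. This is the usual confounding.

A least squares rule is not smooth. Put $h=n^{-1/5}$. The class allows bumps in $G$ of width $h$ and height $h^2$, which matches the sampling error $(nh)^{-1/2}$ in such a window. The fit follows this error as far as it can, so the slope of $\phi_G$ keeps switching between $\underline c$ and $\bar c$. The resulting rule has second differences corresponding to $|\pi''|\approx1/h$. Since $G''$ is bounded, later fits must satisfy
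$$|\beta-\beta_0|\lesssim h .$$
The oscillation and the coefficient error each cost $h^2$ per round, and $\sum_{n\le T}n^{-2/5}\asymp T^{3/5}$.

A proof must overcome three difficulties. The design depends on the very noise that is supposed to make the fit rough. The slope could rest at $\underline c$ or $\bar c$ instead of switching. Finally, a new rule may use offsets at which there are no data. Lemmas 4.3, 4.2 and 4.5, respectively, address these points.

## 4 Regret Results on Proposed Policy

We treat twice differentiable noise in §4.1 and smoother noise in §4.2. Assumptions 2.1 and 2.2 are in force throughout.

### 4.1 Result on twice differentiable market noise distribution

Define the prediction error of a model, and its mean square under the prices of another model, by
$$\rho_M(x,p)=G(p-\beta^\top x)-S(p-\beta_0^\top x),\qquad \mathcal E(\tilde M,M)=\big\|\rho_{\tilde M}(\cdot,\pi_M(\cdot))\big\|_\mu^2 .$$
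Put $\mathcal G_2=\mathcal G$. For $m\in(2,5/2]$, let $\mathcal G_m$ consist of the $G\in\mathcal G$ whose second derivative is $(m-2)$-Hölder with constant $L$. We begin with a standard prediction bound.

**Lemma 4.1.** Let $S\in\mathcal G_m$. Suppose that $p_s=\pi_s(x_s)$, where each $M_s$ is determined by the past. For large $n$, with probability at least $1-n^{-20}$, all $t\le n$ and all $M\in\Theta\times\mathcal G_m$ with $\mathrm{RSS}_t(M)\le\mathrm{RSS}_t(M_0)$ satisfy
$$\sum_{s<t}\big[\rho_M(x_s,p_s)^2+\mathcal E(M,M_s)\big]\le Cn^{1/(2m+1)} .$$

The offsets that a model assigns to features near $x_0$ form the interval
$$J_M=\omega_G\big(\{u:|u-\beta^\top x_0|\le R\|\beta\|\}\big),$$
whose length is bounded below. Write $J_t=J_{M_t}$. Call $M$ *$\eta$-self-confirming* if $|\rho_M(x,\pi_M(x))|\le\eta$ on $\mathbb B$. The slope of such a model cannot rest at either limit.

**Lemma 4.2.** There are $\eta_0>0$ and $a\in(0,a_0/4]$ such that, for every $\eta_0$-self-confirming model $M$, the chord of $\phi_G$ over $J_M$ has slope in $[\underline c+4a,\bar c-4a]$.

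We take $\eta_0$ to be a sufficiently small constant, and we call a slope *inner* if it lies in $[\underline c+a,\bar c-a]$. For a given $n$, put
$$h=n^{-1/5},\qquad\lambda=\log n,\qquad r_n=\lambda^{9/2}h .$$
The intervals $B_j=[jh,(j+1)h)$ are called *blocks*. We need two further definitions.

- A round $t\le n$ is *$q$-supported* if $M_t$ is $\eta_0$-self-confirming and at least $qn$ rounds $s<t$ satisfy $\sup_{\mathbb B}|\pi_s-\pi_t|\le\eta_0$.
- A block is *$A$-flat* in round $t$ if, on that block, $\phi_t$ is within $h/(A^5\lambda^3)$ of an affine function with inner slope.

The next lemma is the key step.

**Lemma 4.3.** Fix $q>0$, and then a sufficiently large constant $A$. For large $n$, with probability at least $1-2n^{-20}$, the following holds under Algorithm 1. In every $q$-supported round $t\le n$, at most $C/(Ah)$ of the blocks contained in $J_t$ are $A$-flat. The constant $C$ does not depend on $A$.

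Conversely, a wrong coefficient can fit only data generated by a smooth rule. For a model $M$, let $\mathcal J$ be the set of $j$ such that $B_j^+=B_j\cup B_{j+1}\cup B_{j+2}\subset J_M$, and put
$$e_j^2=h^{-3}\min_{l\text{ affine}}\int_{B_j^+}(\phi_G-l)^2 .$$

**Lemma 4.4.** If $M$ is $\eta_0$-self-confirming, then every model $\tilde M=(\tilde\beta,\tilde G)$ satisfies
$$\|\tilde\beta-\beta_0\|^2\sum_{j\in\mathcal J}e_j^2\lesssim h^{-3}\mathcal E(\tilde M,M)+h .$$

It remains to pass from coefficients to prices. Let $u_0=\beta_0^\top x_0$ and $\nu=\max\{1/2,\,1-\underline c/\bar c\}$. A rule fails to cover the optimal offsets when its own offsets are displaced toward the center of their range. We measure this displacement by
$$D(M)=\Big\|\big[\operatorname{sign}(u-u_0)\,(\omega_G(u)-\omega_0(u))\big]_+\Big\|_\mu .$$

**Lemma 4.5.** There is $c_0>0$ with the following property. Let $M=(\beta,G)$ and $\tilde M=(\tilde\beta,\tilde G)$ be models, with $\tilde G,S\in\mathcal G_m$. Suppose that $\beta$ and $\tilde\beta$ are within $\varrho\le c_0$ of $\beta_0$, and that $\mathcal E(\tilde M,M)\lesssim\tau^{2m}$ for some $\tau\in(0,1/4]$. Put $\epsilon=\varrho+\tau^{m-1}$.

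(i) We have $\|(\tilde G'-S')\circ\omega_G\|_\mu+\|(\phi_{\tilde G}-\phi_0)\circ\omega_G\|_\mu\lesssim\epsilon$.

(ii) If also $|\omega_G(u_0)-\omega_0(u_0)|\le c_0$, then
$$D(\tilde M)\le\nu D(M)+C\epsilon,\qquad\|\omega_{\tilde G}-\omega_0\|_\mu\lesssim D(M)+\epsilon .$$

These lemmas lead to our main result.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, for every $n\ge2$, Algorithm 1 satisfies
$$\|\beta_n-\beta_0\|+\|\pi_n-\pi_0\|_\mu\le Cn^{-1/5}\log^{9/2}n$$
with probability at least $1-Cn^{-4}$. Consequently $\|\pi_n-\pi_0\|_\mu\to0$ almost surely, and for all $T\ge2$,
$$\mathrm{Regret}(T)\le CT^{3/5}\log^9T .$$

### 4.2 Result on smoother market noise distribution

For smoother noise we fit the large class only until its roughness has identified $\beta_0$, and then switch to the smaller class. Every posted price is still optimal under a least squares fit.

**Algorithm 2 (Three-stage greedy pricing).** Given $m\in(2,5/2]$ and $T$, let $n=\lceil T^{5/(2m+1)}\rceil$, and define $h$ and $\lambda$ from $n$ as above.

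1. For $t<n$, run Algorithm 1, and compute $M_n$.
2. For $n\le t<2n$, keep $M_t=M_n$ and post $\pi_n(x_t)$. Then correct $\beta_n$ as follows.
   - Group the offsets $w_t=p_t-\beta_n^\top x_t$ into bins $Q_j=[jH,(j+1)H)$, where $H=\lceil\lambda^5\rceil h$. Let $j(t)$ be the bin of $w_t$, and let $g_j$ be the value of $G_n'$ at the left end of $Q_j\cap I$.
   - Regress $y_t$ linearly on $g_{j(t)}x_t$ and on a separate quadratic in $w_t$ for each bin.
   - Let $\hat\delta$ be the coefficient of $g_{j(t)}x_t$, and set $\check\beta=\beta_n-\hat\delta$.
3. For $t\ge2n$, run Algorithm 1 over $\check\Theta\times\mathcal G_m$, where $\check\Theta=\{\beta\in\Theta:\|\beta-\check\beta\|\le\lambda^{18}h^{m-1}\}$. If this set is empty, use $\Theta$.

Stage 2 is a one-step correction of the kind used for partially linear models. What is new is that the design supplied by Algorithm 1 suffices for it.

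**Lemma 4.6.** If $S\in\mathcal G_m$, then $\beta_0\in\check\Theta$ with probability at least $1-Cn^{-3}$.

**Theorem 4.2.** Under Assumptions 2.1 and 2.2, if $S\in\mathcal G_m$ with $m\in(2,5/2]$, then Algorithm 2 satisfies, for $T\ge2$,
$$\mathrm{Regret}(T)\le CT^{3/(2m+1)}\log^{36}T .$$
In particular, running it with $m=5/2$ gives regret $\tilde O(\sqrt T)$ whenever the noise has smoothness at least $5/2$.

## 5 Discussion

**1. [A smaller model can be worse]** Let $d=1$, with $x_t$ uniform on $[-0.1,0.1]$. Let $\Lambda$ be a c.d.f. with a smooth log-concave density and exactly exponential tails, such that $\Lambda(z)=z$ on $[0.1,0.9]$. For $b\in[1,5/4]$ put
$$\beta^{(b)}=\frac{1+b}{2b},\qquad S^{(b)}(w)=\Lambda\Big(\frac{1+b}2-bw\Big).\tag{5.1}$$
These models satisfy our assumptions with $\Theta=[0.9,1]$, $U=[-0.1,0.1]$, $I=[0.3,0.6]$, $\kappa=0.2$, $\underline c=1$, $\bar c=3$, $a_0=1/2$ and $L$ large.

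**Proposition 5.1.** Let the true model be (5.1) with $b=9/8$. Greedy least squares over the family (5.1) has regret $\Omega(T)$, even when started at the true model.

This is the classical uninformative-price example (Broder and Rusmevichientong, 2012; Harrison, Keskin and Zeevi, 2012), with a feature added. The model $b=1$ is a decoy, and it belongs to $\Theta\times\mathcal G$. Theorem 4.1 applies to the same market, even if Algorithm 1 starts at the decoy.

**2. [Minimax lower bound]** The optimal exponents are due to Wang and Chen (2025) and Chai et al. (2026). We verify that the lower bounds hold within our assumptions.

**Proposition 5.2.** Take the features and constants of item 1, and let $m\ge2$. Consider the instances that satisfy Assumption 2.2 and in which $S$ has $m$-Hölder norm at most a large constant. Every policy has regret at least $cT^{\max\{1/2,\,3/(2m+1)\}}$ on one of them.

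**3. [Scope of the results]** We use continuous features, $\beta_0\ne0$, and a priori bounds on the class. The dependence on $d$ is not tracked, and the powers of $\log T$ are not optimized. The least squares problem is not convex, and we make no claim about computation. Fan, Guo and Yu suggested refitting on the last episode only. Our proof uses the whole history and does not cover that variant.

## 6 Conclusion

In semi-parametric pricing with diverse features, the sampling error of non-parametric least squares supplies all the price variation needed for optimal regret. Two questions remain. Can a single least squares class be optimal for smoother noise, without the correction in Algorithm 2? Does the same mechanism work when the utility is also non-parametric?

## Appendix A. Proofs under the twice differentiable setting

Let $\varepsilon_s=y_s-S(p_s-\beta_0^\top x_s)$, which has mean zero given the past and $x_s$. We use four elementary facts.

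**(F1)** For $G\in\mathcal G$, let $V(w)=-G(w)/G'(w)=w-\phi_G(w)$ on $I$. Since $V$ is Lipschitz and $(\log G)'=-1/V$, we have $|(\log V)'|\lesssim|(\log G)'|$. Hence $V\asymp1$ and $-G'\asymp1$ on $I$. The same argument gives $-S'\asymp1$ on $I_0$. It follows that $G'$ is bounded and Lipschitz on $\mathbb R$, uniformly over $\mathcal G$. The maps $\omega_G$ are decreasing and uniformly bi-Lipschitz, and the rules $\pi_M$ are uniformly bounded and Lipschitz.

**(F2)** Taking $\tau=1$ in Assumption 2.1 shows that $\mu$ is bounded, and bounded below on $\mathbb B$. So the density $\mu_0$ of $\beta_0^\top x$ is bounded, and bounded below on $U_0=\{u:|u-u_0|\le2R\|\beta_0\|\}$. Contracting toward $x_0$ gives $\mu_0(u_0+\theta(u-u_0))\ge c_\mu\theta^{d-1}\mu_0(u)$ for $\theta\in(0,1]$. Therefore $\mu_0(u')\gtrsim\mu_0(u)$ whenever $u'\in U_0$ or $u'$ lies between $u_0$ and $u$.

**(F3)** A $C$-Lipschitz function $f$ on an interval $Q$ satisfies $\min\{\sup_Q|f|,|Q|\}^3\lesssim\int_Qf^2$. Similarly, uniformly Lipschitz functions with $\|f\|_\mu\to0$ tend to zero uniformly on $\mathbb B$.

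**(F4)** Let $\xi_s$ be martingale differences with $|\xi_s|\le1$, and let $X_s\in[0,1]$ be adapted. Write $\bar X_s$ for the conditional mean of $X_s$ given the past. For $|\theta|\le1/2$, both $\exp(\theta\sum\xi_s-\theta^2\sum\xi_s^2)$ and $\exp(\frac12\sum\bar X_s-\sum X_s)$ are supermartingales. Apply Ville's inequality, with a union bound over dyadic $\theta$. For any fixed $k$, with probability at least $1-n^{-k}$, all $t\le n$ satisfy
$$\Big|\sum_{s<t}\xi_s\Big|\le C_k\Big(\sqrt{\lambda\textstyle\sum_{s<t}\xi_s^2}+\lambda\Big),\qquad\sum_{s<t}X_s\ge\frac12\sum_{s<t}\bar X_s-C_k\lambda .$$

### A.1 Proof of Lemma 4.1

On the bounded set of relevant pairs $(x,p)$, the functions $\rho_M$ have sup-norm entropy at most $C\epsilon^{-1/m}$ at scale $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Put $\epsilon=n^{-m/(2m+1)}$ and $N=n\epsilon^2=\epsilon^{-1/m}$. Let $\bar\rho$ be the point of an $\epsilon$-net nearest to $\rho_M$. All sums below are over $s<t$, with functions evaluated at $(x_s,p_s)$.

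Chain through nets of radii $2^{-k}\epsilon$, and apply the maximal Azuma inequality to every link. With probability at least $1-e^{-N}$, uniformly in $M$ and $t$,
$$\Big|\sum\varepsilon_s(\rho_M-\bar\rho)\Big|\lesssim\sum_{k\ge0}2^{-k}\epsilon\sqrt{n2^{k/m}N}\lesssim N .$$

For each net point, $\exp(2\sum\varepsilon_s\bar\rho-\frac12\sum\bar\rho^2)$ is a supermartingale by Hoeffding's lemma. Use it together with the second supermartingale in (F4), and take a union bound. With probability at least $1-e^{-N}$,
$$2\sum\varepsilon_s\bar\rho\le\tfrac12\sum\bar\rho^2+CN,\qquad\sum\|\bar\rho(\cdot,\pi_s(\cdot))\|_\mu^2\le2\sum\bar\rho^2+CN .$$

The inequality $\mathrm{RSS}_t(M)\le\mathrm{RSS}_t(M_0)$ says that $\sum\rho_M^2\le2\sum\varepsilon_s\rho_M$. Since $\bar\rho^2\le\frac32\rho_M^2+3\epsilon^2$, we obtain $\sum\rho_M^2\lesssim N$, and then $\sum\mathcal E(M,M_s)\lesssim N$. ∎

### A.2 Proof of Lemma 4.2

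Suppose the lemma fails. By (F1) and the Arzelà–Ascoli theorem, we may pass to a limit of the offending models and the corresponding true models. The limit $(\beta,G)$ is exactly self-confirming, and its chord over $J_M$ has slope $\underline c$ or $\bar c$. The limiting $S$ retains the slope bounds of Assumption 2.2 where $\kappa/2<S<1-\kappa/2$.

Because the chord slope is extreme, $\phi_G$ is affine on $J_M$. Consider the segment $x_0+\tau\beta/\|\beta\|$ with $|\tau|\le R$. Along it, $x$ is an affine function of the offset $w\in J_M$, and hence so is the true offset $w+(\beta-\beta_0)^\top x$. Thus $G(w)=S(k_1w+k_2)$ on $J_M$, where $k_1>0$ because $G'<0$. It follows that
$$\phi_G(w)=\big(\phi_S(k_1w+k_2)-k_2\big)/k_1 .$$
Since $G\in[\kappa,1-\kappa]$ on $J_M$, the slopes of $\phi_G$ lie in $[\underline c+a_0,\bar c-a_0]$. This is a contradiction. ∎

### A.3 Proof of Lemma 4.3

We show that a typical flat block would allow a strictly better fit. Put
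$$K=\lceil A^3\lambda^2\rceil,\qquad\ell=h/K,\qquad\theta=1/(A\lambda).$$
The flatness tolerance is then at most $\theta\ell$. Divide each block into $K$ cells $C_i=[c_i,c_i+\ell)$. Let $\psi(v)=\sin^2(\pi v)$ on $[0,1]$, extended by zero, and put $\psi_i(w)=\psi((w-c_i)/\ell)$.

**Step I: concentration.** For $\bar\beta$ in an $n^{-2}$-net of $\Theta$, let $\bar w_s$ be $p_s-\bar\beta^\top x_s$ rounded to $n^{-2}\mathbb Z$. Define
$$\xi_{i,s}=\varepsilon_s\psi_i(\bar w_s),\qquad Z_{i,t}=\sum_{s<t}\xi_{i,s},\qquad\Phi(z)=\sqrt{z^2+\lambda n\ell}-\sqrt{\lambda n\ell}.$$
Apply the first bound of (F4) to the following sequences:

- $\xi_{i,s}$, for each cell;
- $\varepsilon_s\mathbb 1\{\bar w_s\in Q\}$, for each interval $Q$;
- $\sum_{i:C_i\subset B}\Phi'(Z_{i,s})\xi_{i,s}$, for each block $B$.

Apply the second bound to $X_s=\xi_{i,s}^2$. There are only polynomially many distinct sequences. So all these bounds, and Lemma 4.1 with $m=2$, hold with probability at least $1-2n^{-20}$. The rest of the proof is deterministic on this event.

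Fix a $q$-supported round $t$, and let $\bar\beta$ be the net point nearest to $\beta_t$. Write $\rho_s=\rho_{M_t}(x_s,p_s)$ and $N(Q)=\#\{s<t:\bar w_s\in Q\}$. We have $\sum_{s<t}\rho_s^2\lesssim1/h$. Hence all but $C/(Ah)$ blocks $B$ satisfy
$$N(B)\le Anh,\qquad\sum_{s<t:\ \bar w_s\in B}\rho_s^2\le A.\tag{A.1}$$
It suffices to show that no block $B\subset J_t$ satisfying (A.1) is flat.

**Step II: the noise in $B$ is large.** Take one of the $qn$ rounds $s$ with $\sup_{\mathbb B}|\pi_s-\pi_t|\le\eta_0$. On $\mathbb B$, its true purchase probabilities are within $C\eta_0$ of $[\kappa,1-\kappa]$. So the conditional variance of $\varepsilon_s$ is bounded below there.

Consider the segments $x_0+v+\tau\beta_t/\|\beta_t\|$ with $v\perp\beta_t$, $\|v\|\le R$ and $|\tau|\le2R$. On each of them, $\omega_t(\beta_t^\top x)$ sweeps a neighborhood of $J_t$ of fixed width. The Lipschitz function $\pi_s(x)-\bar\beta^\top x$ is within $2\eta_0$ of it, and therefore takes every value in $J_t$. Hence it falls in the middle third of any given cell of $B$ with probability $\gtrsim\ell$. By Step I,
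$$\sum_{s<t}\xi_{i,s}^2\gtrsim qn\ell\qquad\text{for every }C_i\subset B .$$

As long as $\sum_{s'<s}\xi_{i,s'}^2\le n\ell$, we have $|Z_{i,s}|\lesssim\sqrt{\lambda n\ell}$. In that range $\Phi''\gtrsim(\lambda n\ell)^{-1/2}$, and $\Phi$ is convex everywhere. Taylor's formula therefore gives
$$|Z_{i,t}|\ge\Phi(Z_{i,t})\ge\sum_{s<t}\Phi'(Z_{i,s})\xi_{i,s}+cq\sqrt{n\ell/\lambda}.$$
Sum over the $K$ cells, and use Step I and (A.1). This yields
$$\sum_i|Z_{i,t}|\ge cq\sqrt{Knh/\lambda}-C\sqrt{A\lambda nh}\ge\big(cqA^{3/2}-C\sqrt A\big)\sqrt{\lambda nh}.\tag{A.2}$$

**Step III: a competitor.** Suppose that $B$ is flat. Let $l_i$ be the chord of $\phi_t$ over $C_i$. Its slope is within $2\theta$ of an inner slope, and $|\phi_t-l_i|\le2\theta\ell$ on $C_i$. Choose $\sigma_i\in\{\pm1\}$ with $\sigma_iZ_{i,t}=|Z_{i,t}|$. With $v=(w-c_i)/\ell$ and $|\zeta_i|\le1$, define on $C_i$
$$\tilde\phi(w)=l_i(w)+\ell\Big[-\frac a{40}\sigma_i\psi'(v)+\zeta_i\psi(v)\Big].$$
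Put $V=w-\phi_t$ and $\tilde V=w-\tilde\phi$. Since $\ell\le\theta$,
$$\frac1{\tilde V}-\frac1V=\frac{\ell}{V(c_i)^2}\Big[-\frac a{40}\sigma_i\psi'(v)+\zeta_i\psi(v)+O(\theta)\Big].$$
We have $\int\psi'=0$ and $\int\psi=1/2$. By the intermediate value theorem, some $\zeta_i=O(\theta)$ makes the integral of this expression over $C_i$ vanish. With that choice, set
$$\tilde G(w)=G_t(w)\exp\Big(-\int_{c_i}^w\Big(\frac1{\tilde V}-\frac1V\Big)\Big)\quad\text{on }C_i,$$
and $\tilde G=G_t$ outside $B$.

The functions $\tilde G$ and $\tilde G'=-\tilde G/\tilde V$ agree with $G_t$ and $G_t'$ at all cell endpoints. Also $\phi_{\tilde G}=\tilde\phi$ on $B$, and its slopes are within $2\pi^2a/40+O(\theta)<a$ of an inner slope. Thus $\tilde G\in\mathcal G$. Differentiating shows that
$$\Delta:=\tilde G-G_t=\sum_i\big(\ell^2k_i\sigma_i\psi_i+f_i\big),$$
where $k_i\asymp1$, and each $f_i$ is $C\theta\ell$-Lipschitz and vanishes outside $C_i$.

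**Step IV: comparison.** Since $M_t$ minimizes $\mathrm{RSS}_t$, we have $\sum\varepsilon_s\Delta\le\sum\rho_s\Delta+\frac12\sum\Delta^2$, with $\Delta$ evaluated at $p_s-\beta_t^\top x_s$. Evaluating at $\bar w_s$ instead changes the two sides by $O(\ell/n)$. By (A.1) and the identity $nh^3=\sqrt{nh}$,
$$\sum_{s<t}\varepsilon_s\Delta(\bar w_s)\lesssim A\ell^2\sqrt{nh}.\tag{A.3}$$

On the other hand, write $f_i$ as an integral of indicators of subintervals of $C_i$. Step I and the Cauchy–Schwarz inequality give
$$\sum_i\Big|\sum_{s<t}\varepsilon_sf_i(\bar w_s)\Big|\lesssim\theta\ell^2\big(\sqrt{K\lambda N(B)}+K\lambda\big)\lesssim A\ell^2\sqrt{\lambda nh}.$$
By (A.2), the left side of (A.3) is therefore at least $(cqA^{3/2}-CA)\ell^2\sqrt{\lambda nh}$. For large $A$ this contradicts (A.3). ∎

### A.4 Proof of Lemma 4.4

Let $\delta=\tilde\beta-\beta_0$. Bisecting the acute angle between $\beta$ and $\pm\delta$ gives a unit vector $e$ with $\beta^\top e\ge\|\beta\|/\sqrt2$ and $|\delta^\top e|\ge\|\delta\|/\sqrt2$.

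Consider a line $x_0+v+\mathbb Re$, where $v\perp\beta$ and $\|v\|\le R$. Let $x(z)$ be its point with $\beta^\top x=-z$, and put
$$\Psi(w,z)=\rho_{\tilde M}(x(z),w-z).$$
For $w\in J_M$, the point $x(\phi_G(w))$ lies in $\mathbb B$ and is offered the price $w-\phi_G(w)$. By Fubini's theorem, (F1) and (F2), we can choose $v$ so that
$$\int_{J_M}\Psi(w,\phi_G(w))^2\,dw\lesssim\mathcal E(\tilde M,M).$$

The gradient of $\Psi$ is Lipschitz. Moreover,
$$\partial_e\rho_{\tilde M}+(\tilde\beta^\top e)\,\partial_p\rho_{\tilde M}=-S'(p-\beta_0^\top x)\,\delta^\top e .$$
Since $M$ is self-confirming, its true offsets on $\mathbb B$ lie in $I_0$, where $-S'\asymp1$. Thus $\|\nabla\Psi\|\gtrsim\|\delta\|$ along the graph of $\phi_G$ over $J_M$.

Let $(\Psi_1,\Psi_2)$ be the gradient at the point of this graph with $w=jh$. On $B_j^+$,
$$\Psi(w,\phi_G(w))=\text{const}+\Psi_1w+\Psi_2\phi_G(w)+O(h^2).$$
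Put $E_j^2=h^{-1}\int_{B_j^+}\Psi(w,\phi_G(w))^2dw+h^4$. Projecting out affine functions gives $|\Psi_2|he_j\lesssim E_j$. Projecting out constants gives $|\Psi_1|h\lesssim E_j+|\Psi_2|h$. As $e_j\lesssim1$, these bounds imply $\|\delta\|he_j\lesssim E_j$. Square and sum over the $O(1/h)$ indices. ∎

### A.5 Proof of Lemma 4.5

(i) Given $x$, choose $y$ among the two points $x_0\pm R\beta_0/\|\beta_0\|$ so that $|\beta_0^\top(y-x)|\ge R\|\beta_0\|$. Put $x^{(i)}=x+i\tau(y-x)$ for $i=0,1,2$. By Assumption 2.1, each $x^{(i)}$ has density at most $C\mu$.

For small $c_0$, the true offsets
$$w_i=\omega_G(\beta^\top x^{(i)})+(\beta-\beta_0)^\top x^{(i)}$$
are at mutual distances $\asymp\tau$. Let $E(w)=\tilde G(w-(\tilde\beta-\beta_0)^\top x)-S(w)$. Then
$$E(w_i)=\rho_{\tilde M}\big(x^{(i)},\pi_M(x^{(i)})\big)+O(\varrho\tau).$$
Near $w_0$, the function $E$ is within $O(\tau^m)$ of a Taylor polynomial of degree at most two. Interpolating at the three points gives
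$$|E(w_0)|+|E'(w_0)|\lesssim\tau^{-1}\max_i|E(w_i)|+\tau^{m-1}.$$
The right side has $\mu$-norm $\lesssim\epsilon$. Finally, $E(w_0)$ and $E'(w_0)$ differ by $O(\varrho)$ from the values of $\tilde G-S$ and $\tilde G'-S'$ at $\omega_G(u)$. With (F1), this proves (i).

(ii) Write $\omega=\omega_G$, $\tilde\omega=\omega_{\tilde G}$ and $\Delta=\phi_{\tilde G}-\phi_0$. Since $\phi_{\tilde G}(\tilde\omega(u))=-u=\phi_0(\omega_0(u))$, we have
$$\phi_{\tilde G}(\omega)-\phi_{\tilde G}(\tilde\omega)=\phi_0(\omega)-\phi_0(\omega_0)+\Delta(\omega).$$
So, for some $\vartheta(u)\in[\underline c/\bar c,\bar c/\underline c]$,
$$\tilde\omega-\omega_0=(1-\vartheta)(\omega-\omega_0)+O(|\Delta(\omega)|).\tag{A.4}$$
We treat $u\ge u_0$. The other side is symmetric.

If $\omega(u)>\omega_0(u)$, then (A.4) gives
$$(\tilde\omega-\omega_0)_+\le\nu(\omega-\omega_0)+C|\Delta(\omega)|,\qquad|\tilde\omega-\omega_0|\lesssim(\omega-\omega_0)+|\Delta(\omega)| .$$

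Suppose instead that $\omega(u)\le\omega_0(u)$. For small $c_0$ we have $\omega(u_0-R\|\beta_0\|)\ge\omega_0(u_0)\ge\omega_0(u)$. Hence $\omega_0(u)=\omega(u')$ for some $u'\in[u_0-R\|\beta_0\|,u]$, and
$$|\tilde\omega(u)-\omega_0(u)|\lesssim|\Delta(\omega_0(u))|=|\Delta(\omega(u'))| .$$
The map $u\mapsto u'$ is bi-Lipschitz, and $\mu_0(u)\lesssim\mu_0(u')$ by (F2). So this case contributes at most $C\|\Delta\circ\omega\|_\mu\lesssim\epsilon$ to either norm. Adding the two cases proves (ii). ∎

### A.6 Proof of Theorem 4.1

Fix a large $n$ at which the conclusions of Lemma 4.1, with $m=2$, and Lemma 4.3 hold. Put $\gamma=h+\max_{n/2\le s<n}\|\delta_s\|$. Steps I–III prove that
$$\|\delta_n\|\le\max\{A^8r_n,\ CA^{-1/2}\gamma\},\tag{A.5}$$
where $C$ does not depend on $A$.

**Step I: a supported round.** By (F1), the rules restricted to $\mathbb B$ can be covered by $N_0$ sets of sup-norm diameter $\eta_1$, where $\eta_1$ is a small constant. One of these sets contains at least $(n/2-1)/N_0$ of the rounds in $[n/2,n)$. Split those rounds into an earlier and a later half. Each half has at least $qn$ rounds, with $q=1/(5N_0)$.

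By Lemma 4.1, we can choose $t$ in the later half, and then $s$ in the earlier half, so that
$$\mathcal E(M_n,M_t)\lesssim h^4,\qquad\mathcal E(M_t,M_s)\lesssim h^4.\tag{A.6}$$
By (F3), $|\rho_{M_t}(x,\pi_t(x))|\le o(1)+C\eta_1\le\eta_0$ on $\mathbb B$. Hence $t$ is $q$-supported.

If $\gamma$ is below a small constant, then $|\omega_s-\omega_t|\le\eta_1+C\gamma$ on $U_0$, so $\omega_s(U_0)\supset J_t$. In that case Lemma 4.5(i) gives
$$\int_{J_t}(\phi_t-\phi_0)^2\lesssim\gamma^2.\tag{A.7}$$

**Step II: a large error forces the slope to vary little.** Assume that $\|\delta_n\|>A^8r_n$. Define $\mathcal J$ and $e_j$ from $M_t$. By Lemma 4.4 and (A.6),
$$\sum_je_j^2\lesssim h/\|\delta_n\|^2 .$$
Define the local slopes
$$\alpha_j=h^{-2}\int_{B_j}\big(\phi_t(w+h)-\phi_t(w)\big)\,dw .$$
Subtracting the best affine approximation on $B_j^+$ shows that $|\alpha_{j+1}-\alpha_j|\lesssim e_j$. By (F3), on $B_j$ the function $\phi_t$ is within $C_1he_j^{2/3}$ of an affine function with slope $\alpha_j$.

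Call $j$ *exceptional* if $C_1e_j^{2/3}>A^{-5}\lambda^{-3}$. The number of exceptional indices is at most
$$CA^{15}\lambda^9h/\|\delta_n\|^2\le C/(Ah).$$
If $\alpha_j$ is inner and $j$ is not exceptional, then $B_j$ is flat. By Lemma 4.3, at most $C/(Ah)$ of the slopes $\alpha_j$ are therefore inner.

Let $\bar\alpha_j$ be $\alpha_j$ clipped to $[\underline c+a,\bar c-a]$. A step $\bar\alpha_{j+1}-\bar\alpha_j$ can be nonzero only if one of the two slopes is inner, or if they lie on opposite sides of the inner interval. In the second case $e_j\gtrsim1$, so $j$ is exceptional. Thus at most $C/(Ah)$ steps are nonzero. By the Cauchy–Schwarz inequality,
$$\mathrm{TV}:=\sum_j|\bar\alpha_{j+1}-\bar\alpha_j|\lesssim\frac1{\sqrt A\,\|\delta_n\|}.\tag{A.8}$$

**Step III: the slope must vary.** Call a run of consecutive indices *balanced* if its average $\alpha_j$ lies in $[\underline c+2a,\bar c-2a]$. A balanced run contains a slope that is at least $\underline c+2a$ and one that is at most $\bar c-2a$. If it also contains a slope that is not inner, it contributes at least $a$ to $\mathrm{TV}$.

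The average over a run of length $k$ starting at $j$ equals
$$\frac1{kh^2}\int_{B_j}\big(\phi_t(w+kh)-\phi_t(w)\big)\,dw.\tag{A.9}$$
By Lemma 4.2, the whole of $\mathcal J$ is balanced. For large $A$ it contains a slope that is not inner, because $|\mathcal J|\asymp1/h$. Hence $\mathrm{TV}\ge a$.

When $\gamma$ is below a sufficiently small constant, we can say more. Take $k=\lceil C_2\gamma/h\rceil$, with $C_2$ a large constant. Then $\mathcal J$ contains at least $c/(kh)$ disjoint runs of length $k$. The slopes of $\phi_0$ lie in $[\underline c+4a,\bar c-4a]$. So by (A.9), an unbalanced run has $|\phi_t-\phi_0|\ge akh$ somewhere on its $k+1$ blocks. By (F3) and (A.7), the number of unbalanced runs is at most
$$C\gamma^2/(kh)^3\le C/(C_2^2kh).$$
At most $C/(Akh)$ runs consist only of inner slopes. For large $C_2$ and $A$, at least half of the runs therefore contribute $a$ each.

In all cases $\mathrm{TV}\gtrsim1/\gamma$. With (A.8), this proves (A.5).

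**Step IV: the coefficients.** Fix $A$ so large that $CA^{-1/2}\le1/2$. With probability at least $1-Cn^{-4}$, Lemmas 4.1 and 4.3 hold at every time $k\ge n^{1/4}$. On this event, for all such $k$,
$$\|\delta_k\|\le\tfrac12\max_{k/2\le s<k}\|\delta_s\|+Cr_k .$$
Induction gives $\|\delta_k\|\lesssim r_k+n^{1/4}/k$. In particular, $\|\delta_k\|\lesssim r_k$ for all $k\ge\sqrt n/2$.

**Step V: the prices.** Let $k\ge\sqrt n$, and take the round $t$ given by Step I at time $k$. By (A.7) and (F3), $\sup_{J_t}|\phi_t-\phi_0|=o(1)$. Since $\omega_t(u_0)\in J_t$, it follows that $|\omega_t(u_0)-\omega_0(u_0)|=o(1)$.

By Lemma 4.5(i) for the pair $(M_k,M_t)$, and by (F3), we also have $(\phi_k-\phi_0)(\omega_t(u_0))=o(1)$. Then (A.4) gives $|\omega_k(u_0)-\omega_0(u_0)|\le c_0$.

For $k\ge2\sqrt n$, Lemma 4.1 provides $s\in[\nu k,k)$ with $\mathcal E(M_k,M_s)\lesssim k^{-4/5}$. Lemma 4.5(ii) now applies and yields
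$$D(M_k)\le\nu D(M_s)+Cr_k,\qquad\|\omega_k-\omega_0\|_\mu\lesssim D(M_s)+r_k .$$
Since $\nu\cdot\nu^{-1/5}<1$, induction gives $D(M_k)\lesssim r_k+\sqrt n/k$. Hence $\|\omega_n-\omega_0\|_\mu\lesssim r_n$. Moreover,
$$\pi_n(x)-\pi_0(x)=\omega_n(u)-\omega_0(u)+O(\|\delta_n\|).$$
This proves the first claim for large $n$, and smaller $n$ are absorbed in $C$. Almost sure convergence follows from the Borel–Cantelli lemma.

On bounded prices, the true revenue has a Lipschitz derivative that vanishes at $\pi_0(x)$. So the regret in round $n$ is at most $C\,\mathbb E\|\pi_n-\pi_0\|_\mu^2\lesssim n^{-2/5}\log^9n$. Summing over $n$ completes the proof. ∎

## Appendix B. Proofs under the smoother noise setting

### B.1 Proof of Lemma 4.6

Write $r=r_n$, $\delta=\delta_n$ and $E=G_n-S$, and note that $r=o(H)$. With probability at least $1-Cn^{-3}$, Lemmas 4.1 and 4.3 hold at $n$, and
$$\|\delta_s\|+\|\omega_s-\omega_0\|_\mu\lesssim r\qquad\text{for all }s\in[n/2,n].$$
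Condition on such a history. Choose $s\in[n/2,n)$ with $\mathcal E(M_n,M_s)\lesssim h^4$. By (F3), round $n$ is $\frac13$-supported. Lemma 4.5(i) gives $\|E'\circ\omega_s\|_\mu\lesssim r$, and hence also $\|E'\circ\omega_n\|_\mu\lesssim r$.

**Step I: the direction is already accurate.** With $w=\pi_s(x)-\beta_0^\top x=\omega_s(u)+O(r)$,
$$\rho_{M_n}(x,\pi_s(x))=E(w)-G_n'(w)\,\delta^\top x+O(r^2).$$
Take a unit vector $e\perp\beta_s$, and move $x$ to $x+Re$. The price does not change, and $w$ changes by $O(r)$. So the left side changes by
$$-RG_n'(w)\,\delta^\top e+O\big(r|E'(w)|+r^2\big).$$
Taking $L_2$ norms over $\|x-x_0\|\le R$ gives $|\delta^\top e|\lesssim r^2$. Since $\|\beta_s-\beta_n\|\lesssim r$, the component of $\delta$ orthogonal to $\beta_n$ is also $O(r^2)$.

**Step II: the regression is nearly correct.** From now on let $w=\omega_n(\beta_n^\top x)$. In Stage 2 the purchase probability is $S(w+\delta^\top x)$. Within a bin $Q_j$, the index $\beta_n^\top x$ varies by $O(H)$. By Step I, $\delta^\top x=\tau_j+O(H^2)$ there, for a constant $\tau_j=O(r)$. Therefore
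$$S(w+\delta^\top x)=S(w+\tau_j)+g_j(\delta^\top x-\tau_j)+O\big(H^2(|E'(w)|+H)\big).$$
On the bin, $S(w+\tau_j)-g_j\tau_j$ is a quadratic in $w$ up to $O(H^m)$. So the regression model holds with coefficient $\delta$ and a remainder $\xi$ satisfying $|\xi|\lesssim H^2$ and $\|\xi\|_\mu\lesssim H^m$. By Bernstein's inequality, $\sum_t\xi(x_t)^2\lesssim nH^{2m}$ with probability at least $1-n^{-3}$.

**Step III: $\phi_n$ is far from binwise quadratics.** We have $(\phi_n-\phi_0)(\omega_n)=\phi_0(\omega_0)-\phi_0(\omega_n)$, so $\int_{J_n}(\phi_n-\phi_0)^2\lesssim r^2$. On at least half of the bins contained in $J_n$, the root mean square of $\phi_n-\phi_0$ is therefore $O(r)=o(H)$.

On such a bin, $\phi_0$ is within $O(H^{m-1})=o(H)$ of its chord. Let $P$ be the best $L_2$ quadratic approximation to $\phi_n$ on the bin. Then $P$ is uniformly within $o(H)$ of that chord. It follows that $P'$ is inner and $P''=o(1/H)$. On each block of the bin, $P$ is thus within $o(h\lambda^{-5})$ of an affine function with inner slope.

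If such a block is not flat, then $\sup|\phi_n-P|\gtrsim h\lambda^{-3}$ on it. By Lemma 4.3 with $A$ large, there are $\gtrsim1/h$ such blocks. By (F3),
$$\sum_{Q_j\subset J_n}\ \min_{\deg P\le2}\int_{Q_j}(\phi_n-P)^2\gtrsim h^2\lambda^{-9}.\tag{B.1}$$

**Step IV: the design is informative.** Let $\mathcal C$ be the set of points $x_0+v+\tau\beta_n/\|\beta_n\|$, with $v\perp\beta_n$, $\|v\|\le R$ and $|\tau|\le R$, whose offset lies in a bin contained in $J_n$. Consider the functions
$$f(x)=\big(\zeta^\top x-P(w)\big)\mathbb 1_{\mathcal C}(x),$$
where $\zeta\in\mathbb R^d$ and $P$ is binwise quadratic. Under the uniform law on $\mathcal C$, the vector $v$ is centered and independent of $w$, while $\beta_n^\top x=-\phi_n(w)$. Hence (B.1) gives
$$\|f\|_\mu^2\gtrsim h^2\lambda^{-9}\|\zeta\|^2 .$$
By equivalence of norms on quadratics,
$$\|f\|_\infty^2\lesssim H^{-1}\big(\|f\|_\mu^2+\|\zeta\|^2\big)\lesssim\lambda^9n^{3/5}\|f\|_\mu^2 .$$

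We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Suppose that $\|f\|_\infty^2\le\Gamma\|f\|_\mu^2$ on a $k$-dimensional space. Then $n$ i.i.d. samples satisfy $\sum_tf(x_t)^2\ge\frac n2\|f\|_\mu^2$ on the whole space, with probability at least $1-ke^{-n/(8\Gamma)}$.

Let $Z$ be the matrix with rows $g_{j(t)}x_t^\top$, after projecting out the binwise quadratics. Since $|g_j|\asymp1$, the smallest eigenvalue of $Z^\top Z$ is $\gtrsim nh^2\lambda^{-9}$, with probability at least $1-n^{-3}$.

Finally, $\hat\delta-\delta=(Z^\top Z)^{-1}Z^\top(\xi+\varepsilon)$. Given the features, the Stage 2 noises are independent. By Hoeffding's inequality, their projection on the $d$ columns of $Z$ has squared norm $O(\lambda)$, with probability at least $1-n^{-3}$. As $1/n=h^5\le h^{2m}$,
$$\|\check\beta-\beta_0\|^2=\|\hat\delta-\delta\|^2\lesssim\lambda^9h^{-2}\big(H^{2m}+\lambda/n\big)\lesssim\lambda^{34}h^{2m-2}.$$
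For large $n$ this is below $\lambda^{36}h^{2m-2}$. ∎

### B.2 Proof of Theorem 4.2

By Theorem 4.1, Stages 1 and 2 cost $O(n^{3/5}\lambda^9)$. Work on the event in the proof of Lemma 4.6, and assume that Lemma 4.1 holds for $\mathcal G_m$ at all times in $[2n,T]$. The complement has probability $O(n^{-3})$ and costs $O(1)$.

Put $\varrho=\lambda^{18}h^{m-1}$ and $\tau_t=t^{-1/(2m+1)}$. For $t\ge2n$, the true model is feasible and $\|\delta_t\|\le2\varrho$. So some $s\in[\nu t,t)$ satisfies $\mathcal E(M_t,M_s)\lesssim\tau_t^{2m}$.

Apply Lemma 4.5(ii) inductively. For $t<2n/\nu$ we can take $\epsilon\lesssim r_n$, and the errors remain $O(r_n)$. For larger $t$ we can take $\epsilon\lesssim\varrho+\tau_t^{m-1}$. As in Step V of §A.6,
$$D(M_t)+\|\omega_t-\omega_0\|_\mu\lesssim\varrho+\tau_t^{m-1}+r_nn/t .$$
The right side is $o(1)$. So (F3) verifies the hypothesis at $u_0$ at each step of the induction.

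Squaring and summing bounds the regret of Stage 3 by
$$C\big(T\varrho^2+T^{3/(2m+1)}+nr_n^2\big)\lesssim T^{3/(2m+1)}\log^{36}T .$$
Since $n^{3/5}\asymp T^{3/(2m+1)}$, the theorem follows. ∎

## Appendix C. Proofs for the discussion

Let $\pi^\circ(x)=(1+x)/2$. Under (5.1), the purchase probability is
$$\Lambda\big(\pi^\circ(x)-b(p-\pi^\circ(x))\big),$$
and the optimal price is $\beta^{(b)}\pi^\circ(x)$. In all instances below, revenue is unimodal and strongly concave near its maximum. So a price at distance $\Delta$ from the optimum loses at least $c\min\{\Delta^2,1\}$.

### C.1 Proof of Proposition 5.1

The first price is below $\pi^\circ(x_1)$, and it is rejected with probability at least $0.4$. On that event $\mathrm{RSS}_2$ is strictly increasing in $b$. The fit is then $b=1$, and the next price is $\pi^\circ(x_2)$.

At the prices $\pi^\circ$, all models in the family make the same predictions. Differences in $\mathrm{RSS}_t$ never change again, so the seller uses $\pi^\circ$ forever. Each of these rounds has loss bounded away from zero. ∎

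### C.2 Proof of Proposition 5.2

**The rate $\sqrt T$.** Compare $b=1$ with $b=1+\epsilon$, where $\epsilon=T^{-1/4}/4$. Let $R_1$ and $R_2$ be the two regrets. The logit of $\Lambda$ is Lipschitz, and $\Lambda(1-\Lambda)$ decays exponentially. So the Kullback–Leibler divergence in one round is at most $C\epsilon^2\min\{(p-\pi^\circ)^2,1\}$, and the total is at most $C\epsilon^2R_1$.

The two optimal prices differ by $\asymp\epsilon$. The Bretagnolle–Huber inequality gives
$$R_1+R_2\gtrsim T\epsilon^2\exp(-C\epsilon^2R_1).$$
Thus $\max\{R_1,R_2\}\gtrsim\sqrt T$.

**The rate $T^{3/(2m+1)}$.** Let $\beta_0=1$ and $\tau=T^{-1/(2m+1)}$. Place $\asymp1/\tau$ disjoint cells $[w_j,w_j+\tau)$ in $[0.45,0.55]$. Take a smooth $\chi$ supported in $(0,1)$, with $\chi'=1$ on $[1/3,2/3]$. For signs $\sigma_j$, put
$$S_\sigma(w)=S^{(1)}(w)+\epsilon\tau^m\sum_j\sigma_j\,\chi\big((w-w_j)/\tau\big).$$
For a small constant $\epsilon$, all these instances are admissible.

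Suppose that $(1-x)/2$ lies in the middle ninth of cell $j$, which has probability $\asymp\tau$. The first-order condition then moves the optimal price away from $\pi^\circ(x)$ by $\asymp\epsilon\tau^{m-1}$, in the direction $\sigma_j$.

Flipping $\sigma_j$ changes the law of the history by a divergence of at most $C\epsilon^2\tau^{2m}\mathbb E_\sigma N_j$, where $N_j$ counts the rounds whose true offset lies in cell $j$. We have $\sum_jN_j\le T$. By Pinsker's inequality, the total variation distance averaged over $j$ and $\sigma$ is at most $C\epsilon\sqrt{T\tau^{2m+1}}\le1/2$.

So in each round, on average over $\sigma$, the seller prices such a customer on the wrong side of $\pi^\circ$ with probability bounded below. The average regret is therefore $\gtrsim T\tau^{2m-2}=T^{3/(2m+1)}$. ∎

## References

- Bastani, H., Bayati, M. and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*.
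- Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research*.
- Chai, J., Duan, Y., Fan, J. and Wang, K. (2026). Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207.
- den Boer, A. V. and Zwart, B. (2014). Simultaneously learning and optimizing using controlled variance pricing. *Management Science*.
- Fan, J., Guo, Y. and Yu, M. (2024). Policy optimization using semiparametric models for dynamic pricing. *Journal of the American Statistical Association*. arXiv:2109.06368.
- Fan, Y., Han, Y., Lv, J., Xu, X. and Zhou, Z. (2026). Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411.
- Gong, X., Zhang, Z., Miao, Z. and Zhang, J. (2026). Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.
- Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Annals of Statistics*.
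- Harrison, J. M., Keskin, N. B. and Zeevi, A. (2012). Bayesian dynamic pricing policies: learning and earning under a binary prior distribution. *Management Science*.
- Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics*.
- Javanmard, A. and Nazerzadeh, H. (2019). Dynamic pricing in high-dimensions. *Journal of Machine Learning Research*.
- Keskin, N. B. and Zeevi, A. (2018). On incomplete learning and certainty-equivalence control. *Operations Research*.
- Kuchibhotla, A. K., Patra, R. K. and Sen, B. (2023). Semiparametric efficiency in convexity constrained single-index model. *Journal of the American Statistical Association*.
- Lai, T. L. and Robbins, H. (1982). Iterated least squares in multiperiod control. *Advances in Applied Mathematics*.
- Li, T., de Queiroz Casanova, T., Schwartz, E. M., Kostyuk, V., Kong, D. and Williams, J. J. (2026). RIE-Greedy: regularization-induced exploration for contextual bandits. arXiv:2603.11276.
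- Qiang, S. and Bayati, M. (2016). Dynamic pricing with demand covariates. Preprint.
- Slivkins, A., Xu, Y. and Zuo, S. (2025). Greedy algorithm for structured bandits: a sharp characterization of asymptotic success / failure. arXiv:2503.04010.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wang, Y. and Chen, B. (2025). Tight regret bounds in contextual pricing with semi-parametric demand learning. Preprint.
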